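\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ld}{\log(1/\delta)}

\begin{document}
\title{Policy Gradient Itself is Differentially Private,\\ in Any Dimension and for Any Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the actions of the classical REINFORCE algorithm are differentially private with no added noise, and that the privacy loss does not grow with time. For log-linear policies, episodes of bounded length, rewards bounded below by a positive constant, and a small step size $\eta$, the loss is $\epsilon=O(\sqrt{\eta\ld})$. This holds for any number of episodes $T$, in any dimension and in any environment, and it protects a user's whole trajectory. At the usual step size it gives $\epsilon=\tilde O(T^{-1/4})$, whereas earlier guarantees for unmodified bandit algorithms such as Thompson Sampling diverge with $T$. Our R\'enyi bound is tight up to a constant, and the sign of the rewards is decisive: after subtracting a constant from them, the same algorithm can reveal a user's reward with probability tending to one. We then prove horizon-free guarantees for EXP3 and for log-barrier mirror descent. The latter has regret $O(\sqrt{NT\log T})$ on $N$ arms and $\epsilon=\tilde O((N/T)^{1/4})$, again without noise. Finally, we obtain private policy optimization and private online prediction at a cost that is additive and free of the dimension.
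\end{abstract}

\section{Introduction}\label{s.intro}

Policy gradient is among the oldest and most widely used methods for learning from rewards. In the form introduced by \cite{Wil92} under the name REINFORCE, it samples actions from a parametric policy, and moves the parameter along the gradient of their log-probability in proportion to the reward. When it is run on data from people, its later actions depend on what earlier users did, and may reveal it.

Since the algorithm is already randomized, one may hope that it protects its users unaided. Ou, Avella Medina and Cummings \cite{OAC24} studied this question for Thompson Sampling. They proved that $T$ rounds satisfy $\sqrt{T/2}$-Gaussian differential privacy, which corresponds to $\epsilon$ of order $T$. The obstacle looks generic: a data point stays in the state of the algorithm, and each later action is one more noisy measurement of it. Can the randomness of a standard learning algorithm give a \emph{small} privacy loss over a \emph{long} horizon?

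In this work, we show that it can. Consider REINFORCE with a log-linear policy, step size $\eta$, and rewards in $[1,2]$. Its sequence of actions is differentially private (DP) with $\epsilon=O(\sqrt{\eta\ld})$ for episodes of bounded length. The bound does not depend on the horizon, the dimension, or the numbers of states and actions. It covers a user's states as well as their rewards, even if all other users collude and choose their data adaptively. Rewards in $[0,1]$ are brought into this range by adding $1$, which is a choice of the algorithm's baseline and leaves the expected update unchanged.

The proof compares two runs that differ in one user and happen to output the same actions afterwards. A positive reward moves both runs toward the action that was played, and the run that found this action less likely moves further. So the two runs approach each other. The rate at which they approach is the Fisher information of the policy, and so is the rate at which an observer learns to tell them apart. Each leak therefore erases a matching part of the secret, and the total leak is bounded by the initial squared distance divided by $\eta$. The same argument gives a finite-horizon bound for nonlinear policies. We show that it is tight for log-linear policies, and that privacy can fail entirely with negative rewards or with large curvature.

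Next, we return to the multi-armed bandit problem of \cite{OAC24}. With positive rewards, both EXP3 and log-barrier mirror descent are DP as they stand, uniformly over the horizon. The log-barrier algorithm matches the problem-independent regret of Thompson Sampling up to a logarithmic factor, while its privacy loss is $\tilde O((N/T)^{1/4})$.

Finally, we use the absence of the dimension from our bound. REINFORCE finds stationary policies at its non-private rate, with an additive privacy cost of order $1/T$. Online logistic regression becomes private if it also trains on its own predictions. It then has $O(\sqrt T)$ regret in any dimension, and makes $\tilde O(\nu^{-2}\epsilon^{-2})$ mistakes on adaptively chosen data with margin $\nu$.

\subsection{Related Work}\label{s.relwork}

The closest works study the privacy of unmodified bandit and reinforcement learning algorithms. For Thompson Sampling, besides \cite{OAC24}, the earlier note \cite{TD18} states a bound of order $\log^2T$, and \cite{HHZ+25} improves the trade-off of \cite{OAC24} by changing the algorithm. For EXP3, \cite{TD17} gives a privacy loss linear in $T$. For randomized least-squares value iteration, \cite{LGB+26} gives a loss linear in the number of episodes. With full information, multiplicative weights is private by composition, with a loss of order $\eta\sqrt{T\ld}$ \cite{DR14}. To our knowledge, no horizon-free guarantee was known for any of these algorithms or for policy gradient.

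A larger literature designs algorithms for privacy. It covers stochastic bandits \cite{SS19}, adversarial bandits \cite{AS17,ART25}, and both at once \cite{CZWT26}. Private policy gradient methods \cite{RBC25,HZ25} add Gaussian noise to every coordinate of the gradient. They pay for the dimension, and in return they may publish the parameter, which we may not. The policy optimization method of \cite{ALR+26} obtains its privacy from private fits on disjoint batches. Protecting outputs while hiding the model is the subject of private prediction \cite{DF18,KMM+23}. There, \cite{NNSY23} also trains a predictor on its own outputs, as a way to refresh the data of a noise-adding mechanism.

Our proofs use several known ideas. Gradient steps on smooth convex functions do not expand distances. This fact underlies the stability analysis of \cite{HRS16} and privacy amplification by iteration \cite{FMTT18}, where privacy comes from secret noise in the iterates. Here there is no such noise, and after the changed episode the observer can compute both candidate trajectories exactly. What is new is that the decrease in distance pays for the information released. We sum the losses with the R\'enyi filter of \cite{FZ21}. A useful analogy is the P\'olya urn. By de Finetti's theorem, all of its draws together reveal no more than one sample from a Beta distribution, and single posterior samples are known to give privacy \cite{WFS15}.

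\section{Model and Preliminaries}\label{s.prelim}

An algorithm serves $T\ge2$ users in sequence, each for an episode of $H$ steps. At step $h$, user $t$ presents a state $s_{t,h}$ from an arbitrary set, and the algorithm outputs an action $a_{t,h}\in[N]$, where $N\ge 2$. When the episode ends, each step is credited with a reward $r_{t,h}\in[0,1]$, for instance the normalized return of the episode or the normalized reward-to-go.

Formally, a \emph{user} is a rule that determines these states and rewards from the actions output so far, including those given to earlier users. Users may thus collude and adapt, and no Markov property is assumed. Random environments, such as Markov decision processes, are covered by treating the randomness of each episode as part of its user.

Throughout, logarithms are natural, $0<\delta\le1/e$, and $\|\cdot\|$ is the Euclidean or operator norm. The notation $\tilde O$ hides logarithms of $N$, $T$ and $1/\delta$.

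\subsection{Policy Gradient}

Let $\Theta\subseteq\R^d$ be closed and convex. We consider softmax policies $\pi_\theta(a|s)\propto\exp(g_\theta(s,a))$ whose logits are twice continuously differentiable in $\theta$. We assume that for all $\theta\in\Theta$ and all $s,a,a'$,
\begin{equation}\label{eq.assume}
\|\nabla g_\theta(s,a)-\nabla g_\theta(s,a')\|\le1,\qquad
\|\nabla^2g_\theta(s,a)-\nabla^2g_\theta(s,a')\|\le\Lambda .
\end{equation}
The first condition fixes the scale of $\theta$, and we call $\Lambda$ the \emph{curvature}. Our main case is that of \emph{log-linear} policies, $g_\theta(s,a)=\langle\theta,\phi(s,a)\rangle$, which have $\Lambda=0$. They include the gradient bandit algorithm \cite{SB18}, tabular softmax policies, and a trained last layer on top of any fixed representation.

The Fisher information of the policy at state $s$ is $F_\theta(s)=\Cov_{a\sim\pi_\theta(\cdot|s)}(\nabla g_\theta(s,a))$. Differentiating the softmax gives
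\begin{align*}
\nabla\log\pi_\theta(a|s)&=\nabla g_\theta(s,a)-\E_{a'\sim\pi_\theta}\nabla g_\theta(s,a'),\\
\nabla^2\log\pi_\theta(a|s)&=\nabla^2 g_\theta(s,a)-\E_{a'\sim\pi_\theta}\nabla^2 g_\theta(s,a')-F_\theta(s).
\end{align*}
A random variable with values in an interval of length one has variance at most $1/4$. So \eqref{eq.assume} implies
\begin{equation}\label{eq.facts}
\|\nabla\log\pi_\theta(a|s)\|\le1,\qquad 0\preceq F_\theta(s)\preceq\tfrac14I,\qquad
\|\nabla^2\log\pi_\theta(a|s)+F_\theta(s)\|\le\Lambda .
\end{equation}

Algorithm \ref{alg.pg} is REINFORCE with the constant baseline $-b$. Equivalently, it is REINFORCE with no baseline on rewards in $[b,b+1]$. The classical algorithm has $\Theta=\R^d$ and $f_t=0$. We also allow a Euclidean projection $\Pi_\Theta$ and a twice continuously differentiable loss $f_t$ with $0\preceq\nabla^2f_t\preceq LI$. The loss may be a fixed regularizer, such as weight decay, or it may be supplied by user $t$. We always assume that
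\begin{equation}\label{eq.step}
\eta\big((b+1)H/4+L\big)\le1 .
\end{equation}
Only the actions are output. The parameters $\theta_t$ remain internal.

\begin{algorithm}
\caption{Policy gradient (REINFORCE)}\label{alg.pg}
\begin{algorithmic}[1]
\State \textbf{Input:} initial parameter $\theta_1\in\Theta$, step size $\eta$, reward offset $b$
\For{$t=1,2,\ldots,T$}
\For{$h=1,2,\ldots,H$}
\State Observe $s_{t,h}$, sample $a_{t,h}\sim\pi_{\theta_t}(\cdot|s_{t,h})$, and \textbf{output} $a_{t,h}$
\EndFor
\State Set $v_t=\sum_{h=1}^H(b+r_{t,h})\nabla\log\pi_{\theta_t}(a_{t,h}|s_{t,h})-\nabla f_t(\theta_t)$
\State Update $\theta_{t+1}=\Pi_\Theta(\theta_t+\eta v_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Differential Privacy}

We use two notions of neighboring inputs. The first is that of \cite{OAC24}, extended to adaptive users. The second is joint differential privacy \cite{KPRU14}, the usual notion in reinforcement learning \cite{VBKW20}. It hides the changed user's own actions, since these must respond to that user's states.

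\begin{definition}
Consider two sequences of users that differ only in user $\tau$. They are \emph{reward neighbors} if the two versions of user $\tau$ differ only in their rewards. The \emph{view} is then the sequence of all actions. They are \emph{user neighbors} if the two versions are arbitrary and no other user's rule depends on the actions of episode $\tau$. The view is then the sequence of all actions outside episode $\tau$.
\end{definition}

\begin{definition}[\cite{DMNS06,Mir17}]
Fix a notion of neighbors, and let $P,P'$ range over the laws of the view on neighboring inputs. An algorithm is $(\epsilon,\delta)$-DP if $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$. For $\alpha>1$, it is $(\alpha,B)$-R\'enyi DP (RDP) if
\[
D_\alpha(P\|P'):=\frac1{\alpha-1}\log\sum_oP(o)^\alpha P'(o)^{1-\alpha}\le B .
\]
\end{definition}

RDP converts to DP (Lemma \ref{lem.convert}). It also composes when the loss of each step depends on the past and only the total is bounded (Lemma \ref{lem.filter}).

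\begin{lemma}[\cite{Mir17}]\label{lem.convert}
An $(\alpha,B)$-RDP algorithm is $(B+\frac{\ld}{\alpha-1},\delta)$-DP.
\end{lemma}

\begin{lemma}[\cite{FZ21}]\label{lem.filter}
Let $P,P'$ be positive laws on $[N]^n$, and let $D_k$ be the R\'enyi divergence of order $\alpha$ between their conditional laws of $a_k$ given $a_1,\dots,a_{k-1}$. If $\sum_kD_k\le B$ along every sequence, then $D_\alpha(P\|P')\le B$.
\end{lemma}

Lemma \ref{lem.filter} holds because $P^\alpha P'^{\,1-\alpha}\exp(-(\alpha-1)\sum_kD_k)$ has total mass one, as one sees by summing out $a_n,\dots,a_1$ in turn.

We say that Algorithm \ref{alg.pg} has \emph{sensitivity} $S$ if the directions $v_\tau,v'_\tau$, computed at a common parameter from the two versions of user $\tau$, always satisfy $\|v_\tau-v_\tau'\|\le S$. For reward neighbors the two episodes are given the same actions, and for user neighbors they are given arbitrary actions. When $f_t$ is zero or a fixed regularizer and $b\ge0$, Equation \eqref{eq.facts} gives
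\begin{equation}\label{eq.sens}
S=H\quad\text{for reward neighbors},\qquad S=2(b+1)H\quad\text{for user neighbors}.
\end{equation}

\section{Policy Gradient is DP}\label{s.pgdp}

This section proves our main result. We first bound the privacy loss of one action (Lemma \ref{lem.action}). We then show that one update reduces the distance between neighboring runs by a proportional amount (Lemma \ref{lem.update}). Summing over time gives Theorem \ref{thm.main}, whose central case is the following.

\begin{theorem}[Informal version of Theorem \ref{thm.main}]\label{thm.informal}
With a log-linear policy, $b=1$ and a small step size, REINFORCE is $(O(H\sqrt{\eta\ld}),\delta)$-DP for user neighbors, for all $T$, $d$ and $N$.
\end{theorem}

Fix $\theta,\theta'\in\Theta$ and let $u=\theta-\theta'$. Both lemmas involve the Fisher information along the segment between these points,
\[
\I(\theta,\theta';s)=\int_0^1u^\top F_{\theta'+xu}(s)\,u\,dx\ \in\ \big[0,\tfrac14\|u\|^2\big].
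\]

\begin{lemma}\label{lem.action}
For every state $s$ and $\alpha>1$,
\[
D_\alpha\big(\pi_\theta(\cdot|s)\,\|\,\pi_{\theta'}(\cdot|s)\big)\le\frac\alpha2\,e^{\alpha\|u\|}\,\I(\theta,\theta';s).
\]
\end{lemma}

\begin{lemma}\label{lem.update}
Let $b\ge0$. Apply the update of Algorithm \ref{alg.pg} to $\theta$ and to $\theta'$, with the same states $s_1,\dots,s_H$, the same actions and rewards, and the same loss. With $\zeta=\eta(b+1)H\Lambda$, the new difference $u^+$ satisfies
\[
\|u^+\|^2\le(1+\zeta)^2\|u\|^2-\eta b\sum_{h=1}^H\I(\theta,\theta';s_h).
\]
\end{lemma}

Appendix \ref{app.privacy} contains both proofs, and the ideas are as follows. The R\'enyi divergence between two softmax distributions is $\alpha/2$ times a variance of their logit difference, and this variance is comparable to $\I$. For the update, \eqref{eq.facts} says that the Hessian of $\log\pi_\theta(a|s)$ is $-F_\theta(s)$ up to curvature, \emph{whichever action was played}. For a log-linear policy the update thus multiplies $u$ by $I-\eta\sum_h(b+r_h)F(s_h)$, averaged over the segment. This shrinks $u$ in precisely the directions that the episode has probed.

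\begin{theorem}\label{thm.main}
Let $b\ge0$, and let Algorithm \ref{alg.pg} have sensitivity $S$ for either notion of neighbors. Define
\[
\kappa=\eta S\,e^{\eta(b+1)H\Lambda T},\qquad
\rho=\frac{\kappa^2}{2}\min\Big\{\frac1{\eta b},\frac{HT}4\Big\},
\]
where $1/0=\infty$. Then the algorithm is $(\alpha,\alpha\rho e^{\alpha\kappa})$-RDP for every $\alpha>1$. If $\kappa\le1/4$, it is $(\epsilon,\delta)$-DP with
\begin{equation}\label{eq.eps}
\epsilon=2\rho+\sqrt{8\rho\ld}+4\kappa\ld .
\end{equation}
In particular, for log-linear policies $\kappa=\eta S$ and $\rho\le\eta S^2/(2b)$, whatever the horizon.
\end{theorem}

\begin{proof}
Fix the actions before episode $\tau$. They have the same law in both runs and lead to the same $\theta_\tau$. Fix also the actions of episode $\tau$, equal in the two runs for reward neighbors and arbitrary for user neighbors. Projection does not expand distances, so $\|\theta_{\tau+1}-\theta'_{\tau+1}\|\le\eta S$.

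Now take any sequence of actions for the later episodes and follow both runs along it. The later users have the same rules in both runs, so they produce the same states, rewards and losses. Let $u_t=\theta_t-\theta'_t$ and $\I_t=\sum_h\I(\theta_t,\theta_t';s_{t,h})$. Lemma \ref{lem.update} gives
\[
\|u_{t+1}\|^2\le(1+\zeta)^2\|u_t\|^2-\eta b\,\I_t\qquad(t>\tau).
\]
Hence $\|u_t\|\le(1+\zeta)^T\eta S\le\kappa$ for all $t$. Dividing by $(1+\zeta)^{2(t-\tau)}$ and summing gives $\eta b\sum_{t>\tau}\I_t\le\kappa^2$. We also have $\I_t\le H\kappa^2/4$. Thus $\sum_{t>\tau}\I_t\le2\rho$ along every sequence of actions. By Lemmas \ref{lem.action} and \ref{lem.filter}, the two conditional laws of the later actions have R\'enyi divergence at most $\alpha\rho e^{\alpha\kappa}$.

It remains to remove the conditioning. For user neighbors, draw the hidden actions of episode $\tau$ independently in the two runs. This writes the two laws as mixtures with common weights, and the bound is preserved because $\exp((\alpha-1)D_\alpha)$ is jointly convex. For both notions, the actions that remain fixed are part of the view and have the same law in the two runs. Averaging $\exp((\alpha-1)D_\alpha)$ over them proves the RDP claim.

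For \eqref{eq.eps}, apply Lemma \ref{lem.convert} with $\alpha-1=\min\{\sqrt{\ld/(2\rho)},1/(4\kappa)\}$. Then $e^{\alpha\kappa}\le e^{1/2}<2$, and
\[
2\rho(\alpha-1)\le\sqrt{2\rho\ld},\qquad \frac{\ld}{\alpha-1}\le\sqrt{2\rho\ld}+4\kappa\ld.\qedhere
\]
\end{proof}

\begin{remark}
The constants are small enough to use. Take a log-linear contextual bandit $(H=1)$ with $b=1$ and $\eta=0.01$. For reward neighbors $\kappa=0.01$ and $\rho\le0.005$, so Lemma \ref{lem.convert} with $\alpha=40$ gives $(0.66,10^{-6})$-DP for every $T$. For comparison, the RDP bound of \cite{OAC24} for Thompson Sampling is $\alpha T/4$.
\end{remark}

\begin{remark}
A nonlinear policy has the same guarantee as a log-linear one, up to a constant, as long as $\eta(b+1)H\Lambda T=O(1)$. This is relevant to wide neural networks near their initialization, whose curvature vanishes with the width \cite{LZB20}. The number of parameters does not enter the bound.
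\end{remark}

The next theorem shows that the dependence on $\eta$, $b$ and $T$ is correct, and that the conditions on sign and curvature are needed. Its proof is in Appendix \ref{app.lower}.

\begin{theorem}\label{thm.lower}
Let $H=1$, $N=2$, $\Theta=\R$ and $f_t=0$.
\begin{enumerate}
\item[(i)] If $b\ge0$ and $\eta(b+1)\le1$, there are a log-linear policy and reward neighbors such that, for every $\alpha>1$,
\[
D_\alpha(P\|P')\ge10^{-3}\,\eta^2\min\{1/(\eta b),\,T\}.
\]
\item[(ii)] If $b=-1$, there are a log-linear policy and reward neighbors such that the total variation distance between $P$ and $P'$ tends to $1$ as $\eta\to0$ with $T\ge30\log(1/\eta)/\eta$.
\item[(iii)] If $b=1$, the conclusion of (ii) holds for a policy with $\Lambda=1$ and a pair of user neighbors.
\end{enumerate}
\end{theorem}

The offset $b$ has no effect on the expected update, yet it decides the privacy of the algorithm. For log-linear policies with $H=1$ and $\eta=1/\sqrt T$, Theorems \ref{thm.main} and \ref{thm.lower} give the following worst-case R\'enyi divergences, at any fixed order, as $T\to\infty$.
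\begin{center}
\begin{tabular}{l|ccc}
Range of $b+r$ & $[1,2]$ & $[0,1]$ & $[-1,0]$\\ \hline
R\'enyi divergence & $\Theta(1/\sqrt T)$ & $\Theta(1)$ & unbounded
\end{tabular}
\end{center}

\section{Improving the Privacy-Regret Trade-off}\label{s.bandits}

We now ask for the same kind of guarantee from algorithms with near-optimal regret in the multi-armed bandit problem. Here $H=1$, there is a single state, and user $t$ holds a reward $r_t(i)\in[0,1]$ for each arm $i$, which may depend on the earlier actions. The regret is
\[
\Reg(T)=\max_{j\in[N]}\E\sum_{t=1}^T\big(r_t(j)-r_t(a_t)\big),
\]
which for i.i.d.\ rewards is the regret studied in \cite{OAC24}.

Algorithm \ref{alg.bandit} states two standard methods, log-barrier mirror descent \cite{FLL+16,WL18} and EXP3 \cite{ACFS02}. We leave their updates unchanged and choose only the units of the rewards, which we place in $[1-\beta,1]$. The choice $\beta=1/2$ corresponds to $b=1$ above. Smaller values of $\beta$ trade regret for privacy.

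\begin{algorithm}
\caption{Log-barrier mirror descent and EXP3}\label{alg.bandit}
\begin{algorithmic}[1]
\State \textbf{Input:} $\beta\in(0,\frac12]$, and $\eta\in(0,\frac18]$ (log-barrier) or $\gamma\in(0,\frac1{12}]$ (EXP3)
\State Initialize $p_1$ and $q_1$ to be uniform on $[N]$
\For{$t=1,2,\ldots,T$}
\State Sample $a_t\sim p_t$ and \textbf{output} $a_t$
\State Set $y_t=1-\beta+\beta r_t(a_t)$ and $\hat y_{t,i}=y_t\one\{a_t=i\}/p_{t,i}$
\State Log-barrier: set $1/p_{t+1,i}=1/p_{t,i}-\eta\hat y_{t,i}+\lambda_t$, with $\lambda_t>0$ such that $\sum_ip_{t+1,i}=1$
\State EXP3: set $q_{t+1,i}\propto q_{t,i}\exp(\gamma\hat y_{t,i}/N)$ and $p_{t+1,i}=(1-\gamma)q_{t+1,i}+\gamma/N$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Privacy Guarantees}

\begin{theorem}\label{thm.banditdp}
For reward neighbors and for all $N$ and $T$:
\begin{enumerate}
\item[(i)] Log-barrier mirror descent is $(\epsilon,\delta)$-DP with $\epsilon=7\beta\sqrt{\eta\ld}+15\beta\eta\ld$.
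\item[(ii)] EXP3 is $(61\beta\ld,\delta)$-DP. It is also $(4\beta N/\gamma,0)$-DP.
\end{enumerate}
\end{theorem}

The proof, given in Appendix \ref{app.banditdp}, again follows two runs along one sequence of actions. These updates are not Euclidean gradient steps, so each needs its own measure of distance. The log-barrier update contracts the Euclidean distance between the vectors $\log p_t$. EXP3 contracts the $\ell_1$ distance between the vectors $\log q_t$, and we must also control the $\ell_1$ distance between the $q_t$ themselves. In both cases the amount of contraction depends on the arm that is played, so we replace Lemma \ref{lem.filter} by a martingale bound.

\subsection{Regret Guarantees}

Regret measured in the rewards $y_t$ equals $\beta\Reg(T)$. For oblivious rewards, \cite[Theorem 3.1]{ACFS02} therefore gives $\beta\Reg(T)\le(e-1)\gamma T+(N\log N)/\gamma$ for EXP3. With $\beta=1/2$ it keeps its $O(\sqrt{NT\log N})$ regret, and its privacy loss depends on $\delta$ alone. For the log-barrier algorithm, the usual mirror descent analysis gives the following bounds, which we prove in Appendix \ref{app.regret}.

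\begin{theorem}\label{thm.regret}
Log-barrier mirror descent satisfies
\[
\Reg(T)\le\frac1\beta\Big(\frac{N\log(eT)}\eta+2\eta T\Big)\qquad\text{(problem-independent).}
\]
If the rewards are i.i.d., the best mean exceeds all others by at least $\Delta$, and $\eta\le\beta\Delta/10$, then
\[
\Reg(T)\le\frac{2N\log(eT)}{\beta\eta}\qquad\text{(problem-dependent).}
\]
\end{theorem}

Take $\beta=1/2$. If $T\ge64N\log(eT)$, the step size $\eta=\sqrt{N\log(eT)/T}$, which is chosen for regret alone, gives
\[
\Reg(T)\le6\sqrt{NT\log(eT)}\qquad\text{and}\qquad\epsilon=\tilde O\big((N/T)^{1/4}\big).
\]
At this privacy level, the $O(\sqrt{NT/\epsilon})$ regret bound of the noise-adding algorithm in \cite{ART25} is larger by a factor of $(T/N)^{1/8}$, up to logarithms. If instead a lower bound $\Delta$ on the gap is known, $\eta=\Delta/20$ gives regret $O(N\log T/\Delta)$ and $\epsilon=O(\sqrt\Delta\ld)$ at all horizons simultaneously.

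\section{Dimension-Free Private Learning}\label{s.dimfree}

Gradient perturbation must add noise in every direction that a user might occupy. In Algorithm \ref{alg.pg}, randomness enters a direction only when a later user probes it. We give two consequences, both proved in Appendix \ref{app.regret}. In this section the policy is log-linear, $\Theta=\R^d$, $\theta_1=0$, $b=1$ and $0<\epsilon\le1$.

\subsection{Policy optimization}

Suppose that users are drawn i.i.d.\ and do not react to other episodes. Each step is credited with the return $R\in[0,1]$ of its episode, and $J(\theta)$ is the expected return of $\pi_\theta$.

\begin{theorem}\label{thm.stationary}
Let $f_t=0$ and $\eta=\min\{\frac2{H\sqrt T},\frac{\epsilon^2}{128H^2\ld}\}$. Then Algorithm \ref{alg.pg} is $(\epsilon,\delta)$-DP for all user neighbors, and for i.i.d.\ users
\[
\frac1T\sum_{t=1}^T\E\|\nabla J(\theta_t)\|^2\le\frac H{\sqrt T}+\frac{128H^2\ld}{\epsilon^2T}.
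\]
\end{theorem}

Without privacy and with $b=0$, the same standard argument gives $H/(2\sqrt T)$. Privacy thus costs a factor of two and a term of lower order, in any dimension.

\subsection{Online prediction}

Now let $H=1$, and let user $t$ hold a context $s_t$ and a label $z_t\in[N]$. Both may depend on the earlier predictions, and both are fixed before $a_t$ is drawn. Run Algorithm \ref{alg.pg} with zero rewards and the logistic loss $f_t(\theta)=-\log\pi_\theta(z_t|s_t)$. The update becomes
\begin{equation}\label{eq.self}
\theta_{t+1}=\theta_t+\eta\nabla\log\pi_{\theta_t}(z_t|s_t)+\eta\nabla\log\pi_{\theta_t}(a_t|s_t).
\end{equation}
This is online logistic regression that trains once on the true label and once on its own prediction. Let $M$ be the number of rounds with $a_t\ne z_t$.

\begin{theorem}\label{thm.predict}
If $\eta\le\eta_0:=\epsilon^2/(128\ld)$, the predictions of \eqref{eq.self} are $(\epsilon,\delta)$-DP for user neighbors. Moreover:
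\begin{enumerate}
\item[(i)] For $\eta=\min\{B/\sqrt T,\eta_0\}$,
\[
\E\Big[\sum_{t=1}^Tf_t(\theta_t)-\min_{\|w\|\le B}\sum_{t=1}^Tf_t(w)\Big]\le\frac52B\sqrt T+\frac{128B^2\ld}{\epsilon^2}.
\]
\item[(ii)] Suppose there is always a unit vector $w^*$ with $\langle w^*,\phi(s_t,z_t)-\phi(s_t,a)\rangle\ge\nu>0$ for all $t$ and all $a\ne z_t$. For $\eta=\eta_0$,
\[
\E M\le2+\frac{256\log^2(NT)\ld}{\nu^2\epsilon^2}.
\]
\end{enumerate}
\end{theorem}

Part (ii) has the same dependence on the margin as the non-private Perceptron. The general transformation of \cite{KMM+23} for private online prediction squares the mistake bound, and so gives $\nu^{-4}$.

\section{Conclusion}

An algorithm that reinforces its own actions forgets a user's data at the rate at which it reveals that data. For REINFORCE with log-linear policies, for EXP3 and for log-barrier mirror descent, this gives differential privacy over an unbounded horizon with no added noise. It requires only that rewards be measured on a positive scale.

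The guarantee has limits. It protects the actions and not the parameters. We also do not claim that the resulting trade-offs are optimal for every $\epsilon$. For stochastic bandits and small $\epsilon$, adding noise \cite{SS19} gives better regret bounds than ours. Theorem \ref{thm.lower} rules out a general extension to negative rewards or strongly curved policies. It would be interesting to know which learned baselines, and which network architectures, retain the effect.

\appendix

\section{Omitted Privacy Proofs}\label{app.privacy}

\subsection{Proof of Lemma \ref{lem.action}}

We omit the state, and call the difference between the largest and smallest values of a function on $[N]$ its \emph{range}. Let $\theta_x=\theta'+xu$ and $w_x(a)=\langle\nabla g_{\theta_x}(a),u\rangle$. By \eqref{eq.assume}, each $w_x$ has range at most $\|u\|$. The difference of the logits is $w:=g_\theta-g_{\theta'}=\int_0^1w_x\,dx$.

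Let $\psi(z)=\log\sum_a\pi_{\theta'}(a)e^{zw(a)}$, so that $\psi(0)=0$ and $\pi_\theta=\pi_{\theta'}e^{w-\psi(1)}$. By the mean value theorem for the second divided difference at $0,1,\alpha$, there is $z\in(0,\alpha)$ with
\[
D_\alpha(\pi_\theta\|\pi_{\theta'})=\frac{\psi(\alpha)-\alpha\psi(1)+(\alpha-1)\psi(0)}{\alpha-1}=\frac\alpha2\psi''(z)=\frac\alpha2\Var_q(w),
\]
where $q\propto\exp(g_{\theta'}+zw)$.

For each $x\in[0,1]$, the logits of $q$ and of $\pi_{\theta_x}$ differ by $\int_0^1(z-\one\{x'\le x\})w_{x'}\,dx'$. The coefficient in this integral has absolute value at most $\alpha$, so the difference has range at most $\alpha\|u\|$. Hence $q\le e^{\alpha\|u\|}\pi_{\theta_x}$ pointwise. Variance is convex in its argument, and it is the minimum over constants of the mean squared deviation. Therefore
\[
\Var_q(w)\le\int_0^1\Var_q(w_x)\,dx\le e^{\alpha\|u\|}\int_0^1\Var_{\pi_{\theta_x}}(w_x)\,dx=e^{\alpha\|u\|}\,\I(\theta,\theta';s).
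\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem.update}}

Let $f$ be the common loss, and define the symmetric matrix
\[
A=\int_0^1\Big(\sum_{h=1}^H(b+r_h)F_{\theta'+xu}(s_h)+\nabla^2f(\theta'+xu)\Big)dx .
\]
Integrate the Jacobian of the update along the segment from $\theta'$ to $\theta$. By \eqref{eq.facts}, the difference of the two points before projection is $(I-\eta A)u+Cu$, for a matrix $C$ with $\|C\|\le\eta(b+1)H\Lambda=\zeta$.

By \eqref{eq.facts} and \eqref{eq.step} we have $0\preceq\eta A\preceq I$. Hence $(I-\eta A)^2\preceq I-\eta A$, and
\[
\|(I-\eta A)u\|^2\le\|u\|^2-\eta\,u^\top Au\le\|u\|^2-\eta b\sum_h\I(\theta,\theta';s_h).
\]
In particular $\|(I-\eta A)u\|\le\|u\|$. Projection does not expand distances, so
\[
\|u^+\|^2\le\big(\|(I-\eta A)u\|+\zeta\|u\|\big)^2\le\|(I-\eta A)u\|^2+(2\zeta+\zeta^2)\|u\|^2 .
\]
Combining the two displays proves the lemma. \qed

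\subsection{Proof of Theorem \ref{thm.banditdp}}\label{app.banditdp}

We begin with the replacement for Lemma \ref{lem.filter}. It is an exponential supermartingale bound in the style of \cite{Fre75}.

\begin{lemma}\label{lem.mart}
Let $P,P'$ be positive laws on $[N]^T$ with conditional laws $p_t,p_t'$, and let $\ell_t(i)=\log(p_{t,i}/p'_{t,i})$. Suppose that $|\ell_t(i)|\le\kappa\le1$. Suppose also that there are $h_t(i)\in[0,\kappa^2]$, determined by $a_1,\dots,a_{t-1}$, such that along every sequence
\[
\sum_ip_{t,i}\ell_t(i)^2\le\sum_ip_{t,i}h_t(i)\quad\text{for all }t,\qquad\text{and}\qquad\sum_th_t(a_t)\le V .
\]
Then $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$, where $\epsilon=2V+4\sqrt{V\ld}+10\kappa\ld$.
\end{lemma}

\begin{proof}
Condition on the past under $P$, and write $\ell=\ell_t(a_t)$ and $h=h_t(a_t)$. We use $e^x\le1+x+x^2$ for $x\le1$. Since $\E e^{-\ell}=1$, it gives $\E\ell\le\E\ell^2\le\E h$. Let $0<\mu\le1/(10\kappa)$ and $c=2\mu+4\mu^2$, so that $c\kappa^2\le1/4$. As $\mu\ell-ch\le1$,
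\[
\E e^{\mu\ell-ch}\le1+\big(\mu-c+2\mu^2+2c^2\kappa^2\big)\E h\le1+\big(\mu+2\mu^2-c/2\big)\E h=1 .
\]
Multiplying over $t$ gives $\E\exp(\mu\sum_t\ell_t(a_t))\le e^{cV}$. By Markov's inequality, with $P$-probability at least $1-\delta$,
\[
\log(P/P')=\sum_t\ell_t(a_t)\le2V+4\mu V+\ld/\mu .
\]
For $\mu=\min\{\sqrt{\ld/(4V)},1/(10\kappa)\}$ the right side is at most $\epsilon$, which implies the claim.
\end{proof}

Fix reward neighbors that differ at time $\tau$, and fix a sequence of actions. This determines all the $y_t$, which agree in the two runs except for $y_\tau$ and $y'_\tau$. For $x\in[0,1]$, run the algorithm along these actions with $y'_\tau+x(y_\tau-y_\tau')$ at time $\tau$. All resulting quantities are smooth in $x$, and a dot denotes the derivative in $x$. Then $|\dot y_\tau|\le\beta$, we have $\dot p_t=0$ for $t\le\tau$, and
\begin{equation}\label{eq.integrate}
\ell_t(i)=\int_0^1\frac{\dot p_{t,i}}{p_{t,i}}\,dx .
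\end{equation}
Within one round we drop the index $t$, write $a$ for the arm played, and mark updated quantities with $+$. Recall that $y\in[1/2,1]$.

\paragraph{Log-barrier mirror descent.}
Let $w_i=p_i/(1-\eta y\one\{i=a\})$, so that $p_i\le w_i\le\frac87p_i$ and $p_i^+=w_i/(1+\lambda w_i)$. Let $\xi_i=\dot p_i/p_i$. Differentiating gives
\[
\xi_i^+=\frac{\dot w_i/w_i}{1+\lambda w_i}-\dot\lambda\,p_i^+ .
\]
We also have $\langle\xi^+,p^+\rangle=\sum_i\dot p^+_i=0$. So $\xi^+$ is the orthogonal projection of the first term onto the hyperplane perpendicular to $p^+$, and
\begin{equation}\label{eq.proj}
\|\xi^+\|^2\le\sum_i\frac{(\dot w_i/w_i)^2}{(1+\lambda w_i)^2}.
\end{equation}
At time $\tau$ only coordinate $a$ contributes, with $\dot w_a/w_a=\eta\dot y/(1-\eta y)$. Hence $\|\xi_{\tau+1}\|\le\kappa:=\frac87\eta\beta\le\frac1{14}$.

At later times $\dot w_i/w_i=\xi_i$. To bound $\lambda$ from below, note that
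\[
\frac{\eta p_a}2\le w_a-p_a=\sum_i(w_i-p_i^+)=\lambda\sum_iw_ip_i^+\le\frac{64}{49}\lambda\|p\|^2 .
\]
Let $\omega_i=p_ap_i/\|p\|^2\le1$. Then $\lambda w_i\ge\frac38\eta\omega_i$, and since $\eta\le1/8$,
\[
(1+\lambda w_i)^{-2}\le(1+\tfrac34\eta\omega_i)^{-1}\le1-\tfrac23\eta\omega_i .
\]
Substituting in \eqref{eq.proj} and summing over time, we obtain for every $x$
\begin{equation}\label{eq.lbsum}
\|\xi_t\|\le\kappa\quad\text{for all }t,\qquad\sum_t\sum_i\omega_{t,i}\,\xi_{t,i}^2\le\frac{3\kappa^2}{2\eta}.
\end{equation}

Now let $p_t$ be the distribution of the first run, which has $x=1$, and define
\[
h_t(j)=\frac{p_{t,j}}{\|p_t\|^2}\sum_ip_{t,i}\,\ell_t(i)^2 .
\]
Its mean under $p_t$ is $\sum_ip_{t,i}\ell_t(i)^2$. By \eqref{eq.integrate} and \eqref{eq.lbsum} we have $\|\ell_t\|\le\kappa$, so $h_t(j)\le\kappa^2$. As $x$ varies, each $p_{t,i}$ changes by a factor of at most $e^\kappa$, so each $\omega_{t,i}$ changes by a factor of at most $e^{4\kappa}$. Jensen's inequality in \eqref{eq.integrate}, followed by \eqref{eq.lbsum}, gives
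\[
\sum_th_t(a_t)\le e^{4\kappa}\,\frac{3\kappa^2}{2\eta}\le3\eta\beta^2 .
\]
Lemma \ref{lem.mart} with $V=3\eta\beta^2$ gives a privacy loss of at most $6\eta\beta^2+7\beta\sqrt{\eta\ld}+12\beta\eta\ld$. Since $\beta\le1/2$ and $\ld\ge1$, part (i) follows.

\paragraph{EXP3.}
Here we write $\eta=\gamma/N$ and $\xi_i=\dot q_i/q_i$. Let $c_i=(1-\gamma)q_i/p_i=1-\eta/p_i\in[0,1]$, so that $\dot p_i/p_i=c_i\xi_i$. The update is
\[
q_i^+=\frac{q_ie^{z\one\{i=a\}}}Z,\qquad z=\frac{\eta y}{p_a}\le1,\qquad Z=1+q_a(e^z-1)\ge1 .
\]
We will use $e/(1-\gamma)\le3$ and $3\gamma\le1/4$.

At time $\tau$ we have $\xi_i^+=\dot z\,(\one\{i=a\}-q_a^+)$. Here $|\dot z|\le\beta\eta/p_a\le\beta$ and $|\dot z|q_a^+\le e\beta\eta q_a/p_a\le3\eta\beta$. Therefore
\begin{equation}\label{eq.expinit}
\|\xi_{\tau+1}\|_1\le\beta+3\gamma\beta\le\tfrac54\beta,\qquad\|\dot q_{\tau+1}\|_1\le2|\dot z|q_a^+\le6\eta\beta .
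\end{equation}

At later times $\dot z=-zc_a\xi_a$, and so
\[
\xi_i^+=(1-zc_a\one\{i=a\})\,\xi_i-\dot Z/Z,\qquad\dot Z=k\,q_a\xi_a,\qquad k:=e^z(1-zc_a)-1 .
\]
We can write $k=ze^z\eta/p_a-\int_0^zse^s\,ds$. Since $z\le\eta/p_a$, this gives $0\le k\le ez\eta/p_a$. With $W:=zc_a|\xi_a|$ it follows that $|\dot Z|\le3\eta W$. Hence
\begin{align*}
\|\xi^+\|_1&\le\|\xi\|_1-W+N|\dot Z|\le\|\xi\|_1-\tfrac34W,\\
\|\dot q^+\|_1=\sum_iq_i^+|\xi_i^+|&\le\sum_{i\ne a}q_i|\xi_i|+(1+k)q_a|\xi_a|+|\dot Z|\le\|\dot q\|_1+6\eta W .
\end{align*}
Together with \eqref{eq.expinit}, the first line gives $\|\xi_t\|_1\le\frac54\beta$ and $\sum_tW_t\le\frac53\beta$. The second then gives $\|\dot q_t\|_1\le16\eta\beta$ for all $t$. The entries of $\dot q_t$ sum to zero, so each has absolute value at most $8\eta\beta$.

Since $z\ge\eta/(2p_a)$, we get $|\dot p_a/p_a|\le8\eta\beta/p_a\le16\beta z$. Also $z|\dot p_a/p_a|=W$ by definition, so $(\dot p_a/p_a)^2\le16\beta W$. By \eqref{eq.integrate} and Jensen's inequality,
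\[
|\ell_t(i)|\le\tfrac54\beta\quad\text{for all }t,i,\qquad\sum_t\ell_t(a_t)^2\le16\beta\cdot\tfrac53\beta\le27\beta^2 .
\]
Lemma \ref{lem.mart} with $h_t=\ell_t^2$ gives a privacy loss of at most
\[
54\beta^2+21\beta\sqrt{\ld}+13\beta\ld\le61\beta\ld .
\]
Finally, $z\ge\eta/2$ gives $|\dot p_a/p_a|\le2W/\eta$. So $\sum_t|\ell_t(a_t)|\le4\beta N/\gamma$ along every sequence, which is the pure DP claim. \qed

\section{Omitted Regret Proofs}\label{app.regret}

\subsection{Proof of Theorem \ref{thm.regret}}

Let $\Sigma=\sum_t\lambda_t$. For every arm $j$, summing the updates gives
\begin{equation}\label{eq.tele}
0<1/p_{T+1,j}=N-\eta\sum_t\hat y_{t,j}+\Sigma\le N+\Sigma .
\end{equation}
We next bound $\Sigma$. In a round where arm $a$ is played, all other probabilities decrease, so $e_t:=p_{t+1,a}/p_{t,a}-1\ge0$. Also $p_{t+1,a}\le p_{t,a}/(1-\eta)$, so $e_t\le\frac87\eta$. The inequality $\log x\ge1-1/x$ gives
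\[
\sum_i\log\frac{p_{t,i}}{p_{t+1,i}}\ge\sum_ip_{t+1,i}\Big(\frac1{p_{t+1,i}}-\frac1{p_{t,i}}\Big)=\lambda_t-\eta y_t(1+e_t).
\]
Summing over $t$ and using \eqref{eq.tele},
\begin{equation}\label{eq.sigma}
\Sigma\le\eta\sum_t(y_t+e_t)+N\log(1+\Sigma/N).
\end{equation}
The first term is at most $T/7$, and $\log(1+x)\le x/2+1/5$ for $x\ge0$. So $\Sigma\le2T/7+2N/5$, and $1+\Sigma/N\le T$ because $N,T\ge2$. Equations \eqref{eq.tele} and \eqref{eq.sigma} now give
\[
\sum_t(\hat y_{t,j}-y_t)\le\frac{N\log(eT)}\eta+\sum_te_t .
\]
The conditional mean of $\hat y_{t,j}$ is $1-\beta+\beta r_t(j)$. Hence
\begin{equation}\label{eq.regbound}
\beta\Reg(T)\le\frac{N\log(eT)}\eta+\E\sum_te_t ,
\end{equation}
and the problem-independent bound follows from $e_t\le2\eta$.

For the problem-dependent bound, we claim that $e_t\le\frac{16}7\eta(1-p_{t,a})$. If $p_{t,a}\le1/2$, this follows from $e_t\le\frac87\eta$. Otherwise, note that $p_{t+1,a}\ge p_{t,a}$ forces $\lambda_t\le\eta/p_{t,a}$, and that
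\[
p_{t+1,a}-p_{t,a}=\lambda_t\sum_{i\ne a}p_{t,i}p_{t+1,i}\le\lambda_t(1-p_{t,a})^2 .
\]
Thus $e_t\le\eta(1-p_{t,a})^2/p_{t,a}^2\le2\eta(1-p_{t,a})$, which proves the claim.

Let $j$ be the best arm. The conditional mean of $1-p_{t,a_t}$ is $1-\|p_t\|^2\le2(1-p_{t,j})$, and $\E\sum_t(1-p_{t,j})\le\Reg(T)/\Delta$. So $\E\sum_te_t\le\frac{32\eta}{7\Delta}\Reg(T)\le\frac\beta2\Reg(T)$. Substituting in \eqref{eq.regbound} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm.stationary}}

By \eqref{eq.sens} the sensitivity is $S=4H$, so $\kappa=4\eta H$ and $\rho\le8\eta H^2$. Since $\eta\le\epsilon^2/(128H^2\ld)$, condition \eqref{eq.step} holds and $\kappa\le1/4$. The three terms in \eqref{eq.eps} are at most $\epsilon/8$, $\epsilon/\sqrt2$ and $\epsilon/8$, and their sum is below $\epsilon$. This proves privacy.

For the convergence bound, let $G=\sum_h\nabla\log\pi_\theta(a_h|s_h)$ be the score of an episode. Its terms are martingale differences. The conditional second moment of each is $\frac12\E\|\phi(s,a)-\phi(s,a')\|^2\le\frac12$, where $a,a'$ are independent draws from the policy. Thus $\E G=0$ and $\E\|G\|^2\le H/2$. Differentiating $J$ gives
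\[
\nabla J=\E[RG]=\E[(1+R)G],\qquad\nabla^2J=\E\Big[R\Big(GG^\top-\sum_hF_\theta(s_h)\Big)\Big]\succeq-\frac H4I .
\]
Since $1+R\le2$, Taylor's theorem yields
\[
\E J(\theta_{t+1})\ge\E J(\theta_t)+\eta\,\E\|\nabla J(\theta_t)\|^2-\frac H8\,\eta^2\cdot2H .
\]
We sum over $t$ and use $0\le J\le1$. The average squared gradient is then at most $\frac1{\eta T}+\frac{\eta H^2}4$, and the choice of $\eta$ gives the claim. \qed

\subsection{Proof of Theorem \ref{thm.predict}}

By \eqref{eq.facts}, the loss $f_t$ is convex with $L=1/4$. Each update direction has norm at most $2$, so $S=4$. Privacy follows from the calculation in the previous proof, with $H=1$.

Let $G_t=\nabla\log\pi_{\theta_t}(a_t|s_t)$, and let $m_t=1-\pi_{\theta_t}(z_t|s_t)$ be the conditional probability of a mistake. Given the past, $G_t$ has mean zero and
\[
\E\|G_t\|^2\le\E\|\phi(s_t,a_t)-\phi(s_t,z_t)\|^2\le m_t,\qquad\|\nabla f_t(\theta_t)\|=\|\E\phi(s_t,a_t)-\phi(s_t,z_t)\|\le m_t .
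\]
So $v_t=G_t-\nabla f_t(\theta_t)$ has conditional second moment at most $2m_t$.

For any $w$, expanding $\|\theta_{t+1}-w\|^2$ and summing gives $\sum_t\langle v_t,w-\theta_t\rangle\le\frac{\|w\|^2}{2\eta}+\frac\eta2\sum_t\|v_t\|^2$. We combine this with the convexity of $f_t$ and with $-\langle\sum_tG_t,w\rangle\le\frac{\|w\|^2}{2\eta}+\frac\eta2\|\sum_tG_t\|^2$ to get
\[
\sum_t\big(f_t(\theta_t)-f_t(w)\big)-\frac{\|w\|^2}\eta\le\frac\eta2\sum_t\|v_t\|^2+\frac\eta2\Big\|\sum_tG_t\Big\|^2+\sum_t\langle G_t,\theta_t\rangle .
\]
The right side does not involve $w$. Taking the supremum over $w$ and then expectations,
\begin{equation}\label{eq.firstorder}
\E\sup_w\Big[\sum_t\big(f_t(\theta_t)-f_t(w)\big)-\frac{\|w\|^2}\eta\Big]\le\frac32\eta\,\E M .
\end{equation}

For (i), Equation \eqref{eq.firstorder} bounds the regret by $B^2/\eta+\frac32\eta T$, and we substitute $\eta$.

For (ii), take $w=w^*\log(NT)/\nu$, so that $f_t(w)\le1/T$ for all $t$. Since $m_t\le f_t(\theta_t)$, Equation \eqref{eq.firstorder} gives $(1-\frac32\eta)\E M\le1+\log^2(NT)/(\nu^2\eta)$. The claim follows from $\frac32\eta\le\frac12$. \qed

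\section{Omitted Lower Bound Proofs}\label{app.lower}

We prove Theorem \ref{thm.lower}. Label the actions $0$ and $1$, let $\theta_1=0$, and let $\sigma$ be the logistic function. Along a given view, let $p_t$ and $p_t'$ be the conditional probabilities of action $1$ under $P$ and $P'$. Let $Q=\sum_t(p_t-p_t')^2$. We use two standard facts.

First, the chain rule and Pinsker's inequality give
\begin{equation}\label{eq.pinsker}
D_\alpha(P\|P')\ge\mathrm{KL}(P\|P')\ge2\,\E_PQ .
\end{equation}
Second, the affinity $A_t=\sqrt{p_tp_t'}+\sqrt{(1-p_t)(1-p_t')}$ is at most $\sqrt{1-(p_t-p_t')^2}\le e^{-(p_t-p_t')^2/2}$. The function $\sqrt{PP'}/\prod_tA_t$ has total mass one. Hence, for every $K$,
\begin{equation}\label{eq.hell}
1-\mathrm{TV}(P,P')=\sum\min\{P,P'\}\le P(Q<K)+e^{-K/2}.
\end{equation}
So the total variation distance tends to $1$ whenever $Q\to\infty$ in $P$-probability.

\paragraph{The instance for (i) and (ii).}
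There is one state, and $g_\theta(a)=a\theta$. All rewards are $0$, except that user $1$ has reward $1$ under $P'$. The difference $u_t=\theta_t'-\theta_t$ satisfies
\[
|u_2|=\eta/2,\qquad u_{t+1}=u_t-\eta b\,\big(\sigma(\theta_t+u_t)-\sigma(\theta_t)\big)\quad(t\ge2).
\]
Under $P$, the sequence $\theta_t$ is a martingale whose increments have variance at most $\eta^2b^2/4$. By Kolmogorov's inequality, the event $E_n=\{|\theta_t|\le1\text{ for all }t\le n+1\}$ has probability at least $1-n\eta^2b^2/4$. Since $\sigma'\ge1/10$ on $[-2,2]$, on $E_n$ we have
\begin{equation}\label{eq.gap}
|p_t-p_t'|\ge\min\{|u_t|,1\}/10\qquad(t\le n+1).
\end{equation}

\paragraph{Proof of (i).}
Let $n=\min\{T-1,\lfloor1/(\eta b)\rfloor\}\ge\frac12\min\{T,1/(\eta b)\}$, so that $P(E_n)\ge3/4$. Since $\sigma'\le1/4$, we have $|u_t|\ge(1-\eta b/4)^n\eta/2\ge3\eta/8$ for $2\le t\le n+1$. By \eqref{eq.pinsker} and \eqref{eq.gap},
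\[
D_\alpha(P\|P')\ge2\cdot\frac34\cdot n\Big(\frac{3\eta}{80}\Big)^2\ge10^{-3}\eta^2\min\{T,1/(\eta b)\}.
\]

\paragraph{Proof of (ii).}
Let $b=-1$ and $n=\lfloor20\log(1/\eta)/\eta\rfloor$, so that $P(E_n)\to1$. On $E_n$, Equation \eqref{eq.gap} gives $|u_{t+1}|\ge|u_t|+\eta\min\{|u_t|,1\}/10$. For small $\eta$ it follows that $|u_t|\ge1$ from time $11\log(1/\eta)/\eta$ until time $n$. Each of these rounds contributes at least $1/100$ to $Q$. So $Q\to\infty$ in probability, and \eqref{eq.hell} applies.

\paragraph{Proof of (iii).}
There are two states, with $g_\theta(s_0,a)=a\theta$ and $g_\theta(s_1,a)=a(1-\cos\theta)$, so \eqref{eq.assume} holds with $\Lambda=1$. User $1$ has reward $0$, and has state $s_1$ under $P$ and state $s_0$ under $P'$. Every later user has state $s_1$ and reward $r_t=a_t$.

Under $P$ the parameter stays at $0$, and the actions are independent fair coins. Under $P'$ we have $\theta_2'=\pm\eta/2$. By symmetry both signs give the same law for the later actions, so we may take $\theta_2'=\eta/2$. Then
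\[
p_t'=\sigma(1-\cos\theta_t'),\qquad\theta_{t+1}'=\theta_t'+\eta(1+a_t)(a_t-p_t')\sin\theta_t' .
\]
While $0<\theta_t'\le1/2$, we have $p_t'\le17/32$ and $0.95\,\theta_t'\le\sin\theta_t'\le\theta_t'$. Hence $\theta_{t+1}'\ge(1+\eta\chi_t)\theta_t'$, where $\chi_t=0.88$ if $a_t=1$ and $\chi_t=-0.54$ if $a_t=0$.

Under $P$ the $\chi_t$ are i.i.d.\ with mean $0.17$, and $\log(1+\eta\chi_t)\ge\eta\chi_t-\eta^2$ for small $\eta$. Let $n=\lceil10\log(1/\eta)/\eta\rceil$. By Chebyshev's inequality, $\prod_{t=2}^{n+1}(1+\eta\chi_t)\ge\eta^{-3/2}$ with probability tending to $1$. On this event $\theta_t'$ exceeds $1/2$ by time $n+2$.

Each step moves $\theta_t'$ by at most $2\eta$. So for small $\eta$ it stays in $[1/4,1]$ for $\lfloor1/(8\eta)\rfloor$ rounds after it first exceeds $1/2$. In these rounds $p_t'-p_t\ge\sigma(1-\cos\frac14)-\frac12>0$. Thus $Q\to\infty$ in probability, and \eqref{eq.hell} completes the proof. \qed

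\end{document}
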